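\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\Iconc}{\bar{I}}
\newcommand{\Lines}{\mathcal{A}}

\begin{document}

\title{A Short Proof of the Span Bound for Dynamic Memory Bandwidth Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the memory budgets of a multi-core system change over time, the
completion time of a workload depends on when it issues its memory
requests. For a known budget schedule and a given bound on the stall
in each regulation period, Agrawal, Mancuso, Pellizzoni and Fohler
proved that a fixed-point iteration either passes the deadline or
converges to a safe bound on the completion time. Their argument rests
on five lemmas.

This paper proves the same theorem, in the same model, from one
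identity. Once each concave stall curve is written as a minimum of
lines, the iteration terminates because the intercepts are
non-negative, and its result is safe because linear bounds can be added
over periods. The proof takes two paragraphs and uses no structural
property of the worst-case distribution of requests.
\end{abstract}

\section{Introduction}

Cores that share main memory delay one another. A common remedy is to
give each core a budget of memory transactions per regulation period,
and to suspend a core that has spent its budget~\cite{memguard}.
Varying the budgets over time lets them follow the needs of the
applications. It also makes timing analysis circular: the stall of a
workload determines how many periods it spans, and those periods
determine how much stall it can suffer.

{\bf The Span Theorem:} Agrawal, Mancuso, Pellizzoni and
Fohler~\cite{ampf} resolve this circularity by iteration. Given a
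candidate span, they distribute the memory requests over the budget
intervals so as to maximize the stall, and compute a new span from the
result. Their main theorem~\cite[Theorem~2]{ampf} states that this
process stops, and that a value at which it converges bounds the true
span.

We keep their iteration and their assumptions, notably a known memory
schedule, release at a period boundary, and a per-period stall bound.
Our contributions are:
\begin{enumerate}
\item a direct proof of the theorem, whose only preparation is
  Equation~\ref{eq:lines};
\item the observation that the theorem does not depend on the shape of
  the per-period stall bound, provided that the bound is non-negative
  at zero requests.
\end{enumerate}

\section{Background}
\label{sec:background}

The proof in~\cite{ampf} has three parts. We recall them for
comparison only, and use none of them.

The first bounds the stall in one interval, by grouping periods
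according to their number of requests and applying Jensen's inequality
(Lemma~1 there). The second shows that the iterates do not decrease.
It is an induction on the optimal assignments of successive iterations
(Lemma~2), supported by two results on concave functions (Lemmas~5
and~6). The third shows, by a saturation argument, that at convergence
some optimal assignment places all the requests (Lemma~3).

Below, the analytic work of the first two parts is replaced by a single
identity. The third part is not needed at all. We examine a run that
has \emph{not} finished, and the requests it has performed so far form
a feasible assignment, however few they are.

\section{System Model and Assumptions}
\label{sec:model}

The model is that of~\cite{ampf}. We fix one core $i$ among $m$ and
omit its index where possible.

{\bf Multi-core Model:} memory serves the cores in round-robin order,
one transaction at a time. Time is measured in \emph{slots} of length
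$L_{max}$, the longest duration of a transaction, and each transaction
is charged one full slot.

{\bf Memory Bandwidth Regulation Model:} a regulation period has $Q$
slots, so its length is $P=Q L_{max}$. A core that exhausts its budget
waits for the next period.

{\bf Memory Schedule:} the schedule is a known sequence of intervals
$B^1,\ldots,B^N$ that extends at least to the deadline. Interval $B^j$
lasts $L^j$ periods and has non-negative integer budgets
$q^j_1,\ldots,q^j_m$ with sum $Q$. We write $q^j=q^j_i$. Of the first
$W$ periods, the number that lie in $B^j$ is
\begin{equation}
\label{eq:split}
W^j=\max\Big(0,\min\Big(L^j,\;W-\sum_{h<j}L^h\Big)\Big).
\end{equation}

{\bf Workload Model:} the workload is released at the start of period~1
and has deadline $D$. It needs at most $E>0$ slots of pure execution
and at most $\mu$ transactions. Let $\beta=E+\mu$. In a given run, let
$e_t$ be the execution and $r_t$ the number of transactions performed
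in period $t$. Regulation gives $r_t\in\{0,\ldots,q^j\}$ for $t$ in
$B^j$. If the workload is unfinished at the end of period $W$, some of
its demand remains, so
\begin{equation}
\label{eq:pending}
\sum_{t=1}^W r_t\le\mu
\qquad\text{and}\qquad
\sum_{t=1}^W (e_t+r_t)<\beta .
\end{equation}

\begin{definition}[Span]
The \emph{span} of a run is the least $W$ such that the workload has
finished by the end of period $W$.
\end{definition}

\section{Memory Stall}
\label{sec:stall}

Consider a period $t$ of $B^j$ at whose end the workload is unfinished.
Its \emph{stall} is $s_t=Q-e_t-r_t$. The per-period stall model
of~\cite[Equation~2]{ampf} is
\begin{equation}
\label{eq:period}
s_t\le I^j(r_t),
\end{equation}
where
\begin{equation}
\label{eq:curve}
I^j(r)=
\begin{cases}
\sum_{c\ne i}\min(r,q^j_c) & \text{if } r<q^j,\\
Q-q^j & \text{if } r=q^j.
\end{cases}
\end{equation}
In the first case, another core $c$ delays each of the $r$ transactions
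at most once, and at most $q^j_c$ times in all. In the second, the
budget is spent and all the other slots may be lost. This model charges
nothing for an arbitration wait that is still in progress when a period
ends. As in~\cite{ampf}, Equation~\ref{eq:period} is the assumption on
the platform from which the analysis starts.

\subsection{Memory-stall Curves as Minima of Lines}

The analysis uses the concave envelope $\Iconc^j$, which is the upper
boundary of the convex hull of the points $(r,I^j(r))$,
$r=0,\ldots,q^j$. To $x\le wq^j$ transactions in $w$ periods of $B^j$
it charges the stall
\[
G^j(x,w)=w\cdot\Iconc^j(x/w),\qquad G^j(0,0)=0 .
\]

Let $\Lines^j$ be the set of pairs $(a,b)$ such that the line $ar+b$
extends a segment of $\Iconc^j$. If $q^j=0$, take the horizontal line
through the only point. By concavity each of these lines lies on or
above the whole curve, and each point of the curve lies on one of them.
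Thus $\Iconc^j$ is their minimum. Multiplying by $w$ gives
\begin{equation}
\label{eq:lines}
G^j(x,w)=\min_{(a,b)\in\Lines^j}\,(ax+bw),
\end{equation}
which also holds for $x=w=0$. Every one of the lines satisfies
$ar+b\ge I^j(r)$ for $r=0,\ldots,q^j$. In particular,
$b\ge I^j(0)\ge0$.

Each line can be read as a tariff of $a$ slots per transaction and $b$
slots per period. The analysis charges the cheapest tariff.

\section{WCET under Static Memory Budget}
\label{sec:static}

With a single interval we drop the index $j$. The worst-case execution
time (WCET) iteration of~\cite{ampf} then starts from
$W_{(0)}=\lceil\beta/Q\rceil$ and sets
\begin{equation}
\label{eq:static}
W_{(k)}=\left\lceil
\frac{\beta+W_{(k-1)}\,\Iconc\big(\min(\mu/W_{(k-1)},q)\big)}{Q}
\right\rceil .
\end{equation}
It stops as soon as $W_{(k)}P>D$ or $W_{(k)}=W_{(k-1)}$.

\begin{theorem}[{\cite[Theorem~1]{ampf}}]
\label{thm:static}
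In the model of Sections~\ref{sec:model} and~\ref{sec:stall} with
$N=1$, the iteration in Equation~\ref{eq:static} stops after finitely
many steps. If it stops with $W_{(k)}=W_{(k-1)}$, every run has span at
most $W_{(k)}$.
\end{theorem}

The Appendix checks that this is a special case of
Theorem~\ref{thm:dynamic}.

{\bf Example:} we take the instance used in~\cite{ampf}, with budgets
$2,2,5,7$, core $i=3$, $E=40$ and $\mu=35$. The values of $I$ are
$0,3,6,7,8,11$. The envelope has vertices $(0,0)$, $(2,6)$ and
$(5,11)$, so
\[
G(x,w)=\min\big(3x,\;(5x+8w)/3\big).
\]
From $W_{(0)}=5$, the successive stalls are $G(25,5)=55$,
$G(35,9)=247/3$ and $G(35,10)=85$. The iterates are $5,9,10,10$.

\section{WCET under Dynamic Memory Budget}
\label{sec:dynamic}

Let $W\ge0$ be an integer. An assignment of non-negative integers
$x^1,\ldots,x^N$ to the intervals is \emph{feasible for $W$} if
\[
x^j\le W^jq^j\ \text{ for all } j
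\qquad\text{and}\qquad
\sum_{j=1}^N x^j\le\mu .
\]
There are finitely many such assignments, and the zero assignment is
one of them. The stall maximization problem
of~\cite[Algorithm~1]{ampf} has the value
\begin{equation}
\label{eq:S}
S(W)=\max_{x\text{ feasible for }W}\ \sum_{j=1}^N G^j(x^j,W^j).
\end{equation}
With $F(W)=\lceil(\beta+S(W))/Q\rceil$, the iteration
of~\cite[Equation~11]{ampf} is
\begin{equation}
\label{eq:dynamic}
W_{(0)}=\lceil\beta/Q\rceil,\qquad W_{(k)}=F(W_{(k-1)}),
\end{equation}
under the same stopping rule as before.

\subsection{Proof of Correctness}

\begin{theorem}[{\cite[Theorem~2]{ampf}}]
\label{thm:dynamic}
In the model of Sections~\ref{sec:model} and~\ref{sec:stall}, the
iteration in Equation~\ref{eq:dynamic} stops after finitely many steps,
either with $W_{(k)}\,Q\,L_{max}>D$ or with $W_{(k)}=W_{(k-1)}$. In the
second case, every run has span at most $W_{(k)}$.
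\end{theorem}

\begin{IEEEproof}
{\bf Termination:} when $W$ grows, no $W^j$ decreases. A feasible
assignment therefore stays feasible, and its value does not decrease,
because $b\ge0$ in Equation~\ref{eq:lines}. Hence $S$ and $F$ are
non-decreasing. Since $S(0)=0$, we have $0\le F(0)=W_{(0)}$, and
applying $F$ repeatedly gives $W_{(0)}\le W_{(1)}\le\cdots$. A
non-decreasing sequence of integers either repeats a value or exceeds
$D/P$.

{\bf Upper Bound:} let the iteration converge to $W=F(W)$, and suppose
that some run is unfinished at the end of period $W$. Let $x^j$ count
the transactions it has performed in $B^j$ by then. This assignment is
feasible for $W$, by regulation and Equation~\ref{eq:pending}. For any
$(a,b)\in\Lines^j$, add the inequalities $s_t\le I^j(r_t)\le ar_t+b$
over the $W^j$ periods spent in $B^j$. The stall in these periods is at
most $ax^j+bW^j$, and hence at most $G^j(x^j,W^j)$ by
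Equation~\ref{eq:lines}. The total stall is thus at most $S(W)$.
Equation~\ref{eq:pending} and $F(W)=W$ now give
\[
WQ=\sum_{t=1}^W(e_t+r_t)+\sum_{t=1}^W s_t<\beta+S(W)\le WQ,
\]
a contradiction.
\end{IEEEproof}

{\bf Other Stall Curves:} the formula in Equation~\ref{eq:curve} entered
the proof only through $I^j(0)\ge0$. Theorem~\ref{thm:dynamic} therefore
holds for any real values $I^j(0),\ldots,I^j(q^j)$ that satisfy this
condition and Equation~\ref{eq:period}. The original proof also uses
$\Iconc^j(0)=0$, $\Iconc^j(q^j)=Q-q^j$ and the monotonicity of
$\Iconc^j$. The first of these fails if a fixed overhead is added to
every period, or if the core has budget zero in some interval. Both
cases are covered here.

\subsection{Computing the Stall}

Theorem~\ref{thm:dynamic} does not depend on how $S(W)$ is computed.
For completeness, we justify the greedy rule of~\cite{ampf} by the
classical marginal allocation argument~\cite{fox}, for the curves of
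Equation~\ref{eq:curve}.

Raise $x^j$ from $0$ to $W^jq^j$ in unit steps. The vertices of
$\Iconc^j$ have integer abscissae, so a segment of slope $a$ and width
$d$ accounts for $dW^j$ steps, each of which gains $a$. These gains are
non-increasing by concavity, and non-negative (see the Appendix). A
feasible assignment adds at most $\mu$ gains to the value of the zero
assignment. It cannot do better than the $\mu$ largest gains over all
intervals, or all the gains if there are fewer. That choice is
attainable: with ties broken in favor of earlier steps, it takes an
initial run of steps in each interval. Filling the segments in order of
decreasing slope therefore yields $S(W)$.

\section{Related Work}

Per-core budget regulation was implemented in MemGuard~\cite{memguard}.
Mancuso et al.~\cite{sce} derived WCET bounds for static budgets that
are known on all cores, and Awan et al.~\cite{awan} studied uneven
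budgets assigned to servers. The model, the concave envelope, the
maximization problem, the greedy rule and both theorems of this paper
are due to Agrawal et al.~\cite{ampf}. Theirs is the only earlier proof
of Theorem~\ref{thm:dynamic} known to us. Agrawal's
dissertation~\cite{thesis} also treats dynamic bandwidth partitioning;
we have not examined its proofs.

Both of our tools are standard. The description of a concave function
by the lines above it belongs to elementary convex
analysis~\cite{rockafellar}. Network calculus uses it to write a concave
arrival curve as a minimum of leaky buckets~\cite{netcal}. Kim et
al.~\cite{kim} likewise bound memory interference by the smaller of two
valid bounds. Counting the work and the delay of an unfinished job is
the usual justification of response-time recurrences~\cite{joseph}, and
Bozhko and Brandenburg~\cite{arta} have formalized it in an abstract
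setting.

What this paper adds is their application to the iteration
of~\cite{ampf}. Equation~\ref{eq:lines} supplies both the monotonicity
and the stall bound that the counting argument requires, and the
counting argument makes the saturation lemma unnecessary.

\section{Conclusion}

Under the per-period stall model of~\cite{ampf}, the stall charged to
an interval is a minimum of linear functions of its number of
transactions and its number of periods. Termination and safety of the
span iteration both follow directly. To carry the theorem over to
another arbiter, it suffices to establish a bound of the form of
Equation~\ref{eq:period} with $I^j(0)\ge0$.

\appendix

The envelopes of the curves in Equation~\ref{eq:curve} are
non-decreasing. Indeed,
$I^j(r)\le\sum_{c\ne i}q^j_c=Q-q^j=I^j(q^j)$, so the concave function
$\Iconc^j$ attains its maximum at its right endpoint.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:static}]
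Let $N=1$ and $1\le W\le D/P$, so that $W^1=W$. Since $\Iconc$ is
non-decreasing, the maximum in Equation~\ref{eq:S} is attained at
$x^1=\min(\mu,Wq)$. Hence $S(W)=W\,\Iconc(\min(\mu/W,q))$.
Equations~\ref{eq:static} and~\ref{eq:dynamic} thus define the same
iteration, and Theorem~\ref{thm:dynamic} applies.
\end{IEEEproof}

\end{document}
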